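# Short Proofs for Clustering Under Stability Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clustering is hard in the worst case, but can become easy when the answer is stable. Awasthi, Blum and Sheffet [ABS10a] proved that if every set of centers within a factor $1+\alpha$ of the $k$-median optimum induces the same partition, then this partition can be found in time $n^{O(1/\alpha)}$. We give a self-contained proof consisting of two short lemmas. The first shows that one greedy pass finds $k+O(1/\alpha)$ candidate centers, and it holds for every instance, stable or not. The second shows that on a stable instance, approximate centers induce the exact partition. We also give short proofs of the other two results of [ABS10a], on infinite metric spaces and on perturbation resilience.

## 1 Introduction

An objective such as $k$-median is usually a stand-in for the real goal of clustering, which is to find the right partition of the data. Approximating the objective serves this goal only if cheap solutions resemble that partition. Balcan, Blum and Gupta [BBG09] showed that this premise can be exploited algorithmically. Bilu and Linial [BL10] did the same for a related premise, that the optimum survives errors in the distances.

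Awasthi, Blum and Sheffet [ABS10a] studied both premises. In their version of the first, only *Voronoi-based* solutions are constrained, meaning those that send every point to its nearest center. Their algorithm examines connected components of threshold graphs at $n$ scales. Most of their proof uses stability to control how these components meet the optimal clusters.

Later work gave approximation schemes under weaker assumptions, by extending this algorithm [ABS10b] and by local search [CS17]. These schemes also recover the partition, since any $(1+\alpha)$-approximation does. Recent algorithms for stable instances [CGL+25, BCF+26] continue the local search approach. Here we show that exact recovery needs neither the analysis of components nor any approximation algorithm for $k$-median.

### 1.1 Our Results

Our main result is a short proof of the theorem on Voronoi-based approximations [ABS10a, Theorem 14 and Sections 4.3–4.5]. It appears as Theorem 7. It covers every $\alpha>0$ and every $k$, places no restriction on the clusters, and does not assume that the optimal cost is known. The algorithm is deterministic.

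We also reprove the results for Steiner points (Corollary 9) and for $\sqrt3$-perturbation resilience (Theorem 3). Section 4 can be read directly after Section 2. All citations are for credit or comparison, and no proof depends on them.

## 2 Notation and Preliminaries

The input is an integer $k$ and a set $S$ of $n$ points in a metric space $(X,d)$. Centers are chosen from $X$, and $X=S$ until Section 5. Write
$$d(x,P)=\min_{p\in P}d(x,p),\qquad \mathrm{cost}(A,P)=\sum_{x\in A}d(x,P),$$
with $d(x,\emptyset)=\infty$. The $k$-median problem is to minimize $\mathrm{cost}(S,P)$ over sets $P$ of at most $k$ centers.

Each point ranks the possible centers by distance, breaking ties by a fixed order. The *cell* of $p\in P$ consists of the data points that prefer $p$ to the rest of $P$. The nonempty cells form the partition *induced* by $P$.

Fix optimal centers $c_1^*,\dots,c_k^*$, with cells $\mathcal C^*=\{C_1^*,\dots,C_k^*\}$. Let $\mathsf{OPT}_i=\mathrm{cost}(C_i^*,c_i^*)$ and $\mathsf{OPT}=\sum_i\mathsf{OPT}_i$. We assume $\mathsf{OPT}>0$, since otherwise it suffices to group coincident points.

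## 3 Resilience to Perturbations

An instance is *$\sqrt3$-perturbation resilient* if $\mathcal C^*$ is the unique optimal clustering under every function $d'$ with $d/\sqrt3\le d'\le\sqrt3\,d$. In this section the objective may also be $k$-means or $k$-center.

The known algorithms run a dynamic program over a tree [ABS10a, ABS12, AMM17]. That of Angelidakis, Makarychev and Makarychev [AMM17] has a short analysis and improves $\sqrt3$ to $\sqrt2$. At the original constant, we show that a list can replace the tree. The first step is from [ABS10a].

**Fact 1** *In a resilient instance, $d(p,c_j^*)>3d(p,c_i^*)$ whenever $p\in C_i^*$ and $j\ne i$.*

**Proof:** Multiply the distances inside $C_i^*$ by $\sqrt3$, and divide all others by $\sqrt3$. The optimal partition is unchanged and each cluster is rescaled uniformly, so the same centers remain optimal. If the inequality failed, moving $p$ to $C_j^*$ would give a second optimal clustering. ■

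List the points in *Prim's order*: start anywhere, and repeatedly append an unlisted point closest to the set of listed points. The connection of this order to single linkage is known [HBK+09].

**Lemma 2** *In a resilient instance, every optimal cluster is an interval of the list.*

**Proof:** Let $p,q\in C_i^*$ and $p'\in C_j^*$, with $j\neq i$. Put $a=d(p,c_i^*)$, $b=d(p',c_j^*)$ and $e=d(p,p')$. Fact 1 gives $3a<e+b$ and $3b<e+a$, so $a+b<e$. Applied to $q$, it gives
$$2d(q,c_i^*)<d(c_i^*,c_j^*)\le a+e+b<2e.$$
Thus every distance leaving $C_i^*$ exceeds $r=\max_{q\in C_i^*}d(q,c_i^*)$.

Just before the list first enters $C_i^*$, the closest unlisted point is therefore farther than $r$ from the list. So all unlisted points outside $C_i^*$ are farther than $r$, and they remain so while we append points of $C_i^*$. Once $C_i^*$ is entered, and until it is finished, one of its unlisted points is within $r$ of the list: the center if it is unlisted, and any of them otherwise. Hence the list finishes $C_i^*$ before leaving it. ■

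**Theorem 3** *On $\sqrt3$-perturbation resilient instances, the optimal $k$-median, $k$-means or $k$-center clustering can be found in time $O(n^3)$.*

**Proof:** By Lemma 2 it suffices to cut the list optimally into $k$ intervals, as in [Fis58]. Let $w(a,b)$ be the cost of positions $a+1,\dots,b$ as one cluster. Running sums (or maxima) for each center give all these values in time $O(n^3)$. The best cost of cutting the first $b$ points into $\ell$ intervals satisfies
$$T(1,b)=w(0,b),\qquad T(\ell,b)=\min_{\ell-1\le a<b}\big(T(\ell-1,a)+w(a,b)\big).$$
For $k$-center, replace the sum by a maximum. ■

Given the inequality of Fact 1, the same argument takes polynomial time for any objective that is a sum or maximum of efficiently computable cluster scores.

## 4 Stability to Voronoi-Based Approximations for $k$-Median

**Definition 4** *An instance is* $(1+\alpha)$-stable *if every set of at most $k$ centers with cost at most $(1+\alpha)\mathsf{OPT}$ induces $\mathcal C^*$, up to the names of the clusters.*

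This is the assumption of [ABS10a], where a list of $k$ centers may contain repeats, as in the proof of their Fact 7. Section 4.3 explains why forbidding repeats does not affect the theorem.

### 4.1 Comparison with Earlier Proofs

We keep the outline of [ABS10a]: guess the centers of the costly clusters, build a short list of candidates, and try its $k$-subsets. The ideas of charging surplus candidates to $\mathsf{OPT}$ and of moving two centers at a time are also theirs.

The saving is in building the list. The original proof does this through seven statements (Fact 7 to Claim 13), concerning separation, inner rings, empty annuli, and good and bad components. It then revisits them for costly clusters and for general $\alpha$. Lemma 5 replaces all of this, and does not use stability.

The later literature suggests another route: compute a constant-factor solution, and match all but a few of its centers to optimal ones [CS17, CGL+25, BCF+26]. Even when trimmed to what exact recovery needs, this route rests on an approximation theorem for $k$-median, such as the swap and convergence analysis of [AGK+04]. The main difficulty in such theorems is opening only $k$ centers. A candidate list can have a few more, so a single pass suffices.

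The pass we use is the facility location algorithm of Mettu and Plaxton [MP03], seeded with the guessed centers. The radii and the disjoint-ball argument come from their work. Controlling the number of centers through an opening price goes back to Jain and Vazirani [JV01], and the usefulness of a few extra centers is familiar from Li and Svensson [LS16]. Our contribution is the observation that this pass already supplies everything exact recovery requires.

### 4.2 The Algorithm

Given a price $f>0$, define the *radius* $\rho(p)>0$ of each $p\in S$ by
$$\sum_{x\in S}\max\{0,\ \rho(p)-d(x,p)\}=f. \tag{1}$$
As a function of $\rho(p)\ge0$, the left side is continuous, piecewise linear and strictly increasing from $0$ to $\infty$. So the radius is unique, and can be computed by sorting the distances from $p$.

> **Greedy$(f,E)$.** Start with $F=E$. Scan $S$ in nondecreasing order of radius, adding $p$ to $F$ whenever $d(p,F)>2\rho(p)$. Return $F$.

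We want a price in the range
$$\alpha\mathsf{OPT}/10\le f\le\alpha\mathsf{OPT}/8. \tag{2}$$
The largest distance $\delta$ paid in the optimum satisfies $\delta\le\mathsf{OPT}\le n\delta$. So it suffices to try the prices $\frac\alpha8(5/4)^j\delta$, for all positive input distances $\delta$ and all integers $0\le j\le\log_{5/4}n$. Let $t=\lfloor10/\alpha\rfloor$.

> 1. For each of these prices $f$ and each $E\subseteq S$ with $|E|\le t$, compute $F=\text{Greedy}(f,E)$.
> 2. Whenever $|F|\le k+t$, go through the $k$-subsets of $F$. For each, form the induced partition, choose the best center in every cell, and record the resulting set of centers.
> 3. Output the partition induced by the cheapest recorded set.

#### 4.2.1 Proof of Correctness

**Lemma 5** *On any instance, the set $F=\mathrm{Greedy}(f,E)$ has the following properties.*

*(a) For all $p\in S$ and $A\subseteq S$, we have $|A|\,d(p,F)\le2\big(f+\mathrm{cost}(A,p)\big)$.*

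*(b) If $E\subseteq\{c_1^*,\dots,c_k^*\}$, then $|F|\le k+\mathsf{OPT}/f$.*

**Proof:** (a) The scan ensures $d(p,F)\le2\rho(p)$, and (1) gives $|A|\rho(p)-\mathrm{cost}(A,p)\le f$.

(b) Consider the closed balls $B(p,\rho(p))$ for $p\in F\setminus E$. They avoid $E$. They are also disjoint, since if $q$ is added after $p$ then $d(p,q)>2\rho(q)\ge\rho(p)+\rho(q)$. So at most $k-|E|$ of them contain an optimal center. If $B(p,\rho(p))$ contains none, then each data point $x$ in it pays at least $\rho(p)-d(x,p)$ in the optimum. By (1) these payments total at least $f$, so there are at most $\mathsf{OPT}/f$ such balls. ■

Call $p$ a *proxy* for $C_i^*$ if $|C_i^*|\,d(p,c_i^*)\le\alpha\mathsf{OPT}/2$. By the triangle inequality, serving $C_i^*$ from a proxy adds at most $\alpha\mathsf{OPT}/2$ to its cost.

**Lemma 6** *Suppose the instance is $(1+\alpha)$-stable and $p_i$ is a proxy for $C_i^*$ for each $i$. Then $p_1,\dots,p_k$ are distinct, and the cell of $p_i$ among them is $C_i^*$.*

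**Proof:** Fix $i\ne j$. Let $q_1,\dots,q_k$ be the optimal centers with $c_i^*,c_j^*$ replaced by $p_i,p_j$. Then
$$\sum_\ell\mathrm{cost}(C_\ell^*,q_\ell)\le(1+\alpha)\mathsf{OPT}.$$
By stability, the $q_\ell$ are distinct and $C_i^*$ is the cell of some $q_m$. If $m\ne i$, we could serve $C_i^*$ from $q_m$ and delete $q_i$ without increasing the sum. This contradicts stability, since $k-1$ centers cannot induce $k$ clusters. So $m=i$, and every point of $C_i^*$ prefers $p_i$ to $p_j$. This holds for all $i\ne j$, which proves the lemma. ■

**Theorem 7** *For every $\alpha>0$, the algorithm outputs $\mathcal C^*$ on every $(1+\alpha)$-stable instance.*

**Proof:** Take $f$ satisfying (2), and call $C_i^*$ *large* if $\mathsf{OPT}_i>f$. There are at most $t$ large clusters, so the algorithm tries the set $E$ of their centers. For this choice, $|F|\le k+t$ by Lemma 5(b).

Each large cluster has its own center in $F$. For every other cluster, Lemma 5(a) gives
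$$|C_i^*|\,d(c_i^*,F)\le2(f+\mathsf{OPT}_i)\le4f\le\alpha\mathsf{OPT}/2.$$
So $F$ contains a proxy for every cluster, and by Lemma 6 one of its $k$-subsets induces $\mathcal C^*$. Step 2 then records a set of cost $\mathsf{OPT}$. The cheapest recorded set is therefore optimal, and by stability it induces $\mathcal C^*$. ■

### 4.3 Runtime Analysis and a Remark

There are $O(n^2\log n)$ prices and at most $(n+1)^t$ sets $E$. Each pair leads to at most $\binom{k+t}{t}\le(k+1)^t$ subsets. Once the distances are sorted, each greedy pass and each subset takes $O(n^2)$ time. For fixed $\alpha$, the total is
$$O\big(n^4(nk)^{10/\alpha}\log n\big).$$
For $\alpha\le1$ this is $n^{O(1/\alpha)}$, and it is within the bound $O(n^{16/\alpha+3}k^{6/\alpha})$ of [ABS10a]. If $\mathsf{OPT}$ is given, as it is there, one price suffices and we meet that bound for every $\alpha$.

*Remark.* Suppose stability is assumed only for sets of exactly $k$ distinct points. This agrees with Definition 4 unless some $(k-1)$-set $G$ costs at most $(1+\alpha)\mathsf{OPT}$. In that case $G\cup\{z\}$ has one point in each cluster for every $z\in S\setminus G$, so the points of $G$ are singleton clusters. Some optimal solution then consists of one point and the $k-1$ points farthest from it. Recording these $n$ sets as well covers this case.

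## 5 Extension to Infinite Metric Spaces

Now let $X\supseteq S$ be any metric space in which the optimum is attained, and let stability refer to centers in $X$. Lemmas 5 and 6 hold with the same proofs. We can no longer enumerate the optimal centers, so we work with a finite set $Y$ of substitutes.

Let $s_i$ be a point of $C_i^*$ nearest to $c_i^*$. Then
$$|C_i^*|\,d(s_i,c_i^*)\le\mathsf{OPT}_i,\qquad\text{and so}\qquad \mathrm{cost}(C_i^*,s_i)\le2\mathsf{OPT}_i. \tag{3}$$

**Theorem 8** *Suppose the instance is $(1+\alpha)$-stable, and we are given a finite set $Y\subseteq X$ containing unknown points $y_1,\dots,y_k$ with $\sum_i\mathrm{cost}(C_i^*,y_i)\le(1+\alpha)\mathsf{OPT}$. Then $\mathcal C^*$ can be found with $(n+|Y|)^{O(1+1/\alpha)}$ distance evaluations and arithmetic operations.*

**Proof:** By (3), the input distance $\delta=\max_i\max_{x\in C_i^*}d(x,s_i)$ satisfies $\delta/2\le\mathsf{OPT}\le n\delta$. So, as before, we can try $O(n^2\log n)$ prices, one of which satisfies $\alpha\mathsf{OPT}/28\le f\le\alpha\mathsf{OPT}/14$. Let $t=\lfloor28/\alpha\rfloor$.

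For each price compute $F=\text{Greedy}(f,\emptyset)$. If $|F|\le k+t$, try all $L\subseteq Y$ with $|L|\le t$ and all $P\subseteq F$ with $|P|=k-|L|$. For each cell $D$ of $P$, choose $y_D\in Y$ minimizing $\mathrm{cost}(D,L\cup\{y_D\})$. Record $L$ together with the points $y_D$, or just $L$ if $P$ is empty. Output the partition induced by the cheapest record. Since $P$ omits at most $2t$ points of $F$, the running time is as stated.

For the correct price, Lemma 5(b) gives $|F|\le k+t$. Call $C_i^*$ *large* if $\mathsf{OPT}_i>f$, and *small* otherwise. For a small cluster, (3) and Lemma 5(a) with $p=s_i$ give
$$|C_i^*|\,d(c_i^*,F)\le\mathsf{OPT}_i+2(f+2\mathsf{OPT}_i)\le7f\le\alpha\mathsf{OPT}/2,$$
so it has a proxy $p_i\in F$. Let $P$ consist of these proxies, and let $L$ consist of the $y_i$ of the large clusters. The $y_i$ are distinct by stability.

Apply Lemma 6, with $c_i^*$ as the proxy of each large cluster. It shows that $|P|=k-|L|$, and that the cell of $p_i$ in $P$ consists of $C_i^*$ and some points of large clusters. Choosing $y_i$ for this cell would let every point use the substitute center of its own cluster. The algorithm's choices are no worse, so it records a set of cost at most $(1+\alpha)\mathsf{OPT}$. By stability, the cheapest record induces $\mathcal C^*$. ■

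**Corollary 9** *The clustering $\mathcal C^*$ can be found with polynomially many operations (a) for $2$-stable instances in any such metric space, and (b) for $(1+\alpha)$-stable instances in Euclidean space of any dimension, for every fixed $\alpha>0$.*

Part (a) is Theorem 18 of [ABS10a]. Part (b) rests on the known existence of small candidate sets in Euclidean space (see [KSS10]). We build one using Maurey's sampling argument [Pis81] with Weiszfeld's weights [Wei37].

**Proof:** For (a), take $Y=S$ and $y_i=s_i$.

For (b), let $Y$ consist of all averages of $m=\lceil\alpha^{-2}\rceil$ data points, with repetition allowed. If $c_i^*\in S$, take $y_i=c_i^*$. Otherwise put $r_x=\|x-c_i^*\|$ for $x\in C_i^*$. The gradient of the cluster's cost vanishes at $c_i^*$, so $\sum_x(x-c_i^*)/r_x=0$. A point of $C_i^*$ drawn with probability proportional to $1/r_x$ thus has mean $c_i^*$. By Cauchy–Schwarz, its expected squared distance from $c_i^*$ is
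$$\frac{\sum_x r_x}{\sum_x1/r_x}\le\left(\frac{\mathsf{OPT}_i}{|C_i^*|}\right)^2.$$
Averaging $m$ independent draws divides this by $m$. So some $y_i\in Y$ has $|C_i^*|\,\|y_i-c_i^*\|\le\alpha\mathsf{OPT}_i$, and Theorem 8 applies. ■

## 6 Conclusions and Open Problems

The proof of Theorem 7 separates two tasks. Approximately locating all but $O(1/\alpha)$ optimal centers takes one greedy pass on any instance. Stability is needed only to turn approximate locations into the exact partition.

Our algorithm still enumerates twice, once to guess the centers of large clusters and once to discard surplus candidates. Can a simple rule replace the second enumeration? For instances with no large clusters, this would give a polynomial running time whose exponent does not depend on $\alpha$.
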